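# When Can Policy Parameterization Make a Stochastic Game Minty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite general-sum stochastic games can be made to satisfy the Minty condition by the agents' choice of policy parameterization, and we prove a dichotomy. If the only local correlated equilibrium of the game is a strict Nash equilibrium, then a smooth change of each agent's coordinates gives a sharp Minty inequality on a convex parameter set. The same coordinates work for all nearby games, and independent policy gradient converges in them with probability 1. In every other game, arbitrarily small regularizers destroy the Minty condition for all parameterizations at once, in every dimension. For any fixed change of coordinates, the criterion is also necessary without regularizers, for almost all rewards. Finally, we give a zero-sum game with eight states in which the Minty condition fails for every parameterization that can approximate four given policies.

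## 1 Introduction

In a stochastic game (Shapley, 1953), several agents control a common Markov chain and each maximizes its own discounted reward. Under direct parameterization, the stationary Nash equilibria are the solutions of a variational inequality for the pseudo gradient (Zhang, Ren and Li, 2021). Policy gradient converges locally to suitably stable equilibria (Giannou et al., 2022). Global guarantees need more structure. A common hypothesis is the Minty condition, or its strict form, variational stability (Mertikopoulos and Zhou, 2019).

Chen and Li (2022) use the Minty condition to analyse decentralized learning in general-sum games. They close by asking for hypotheses that are easier to verify, and for parameterizations that give the pseudo gradient better properties. Their own policies are concave in the parameter, hence affine, since probabilities sum to one. An affine map onto the set of all policies does not affect the Minty condition, so the question concerns nonlinear maps.

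Existing results work in given coordinates. Daskalakis, Foster and Golowich (2020) showed that the condition fails under direct parameterization in a zero-sum ratio game. Anagnostides et al. (2024) repaired it with policy-dependent weights for a class of single-controller games. Anagnostides et al. (2025) gave a polynomial-time algorithm under the condition and characterized it, in fixed coordinates, by duality with expected variational inequalities. Work on hidden monotone games (Sakos et al., 2023) assumes that good coordinates exist. Occupancy measures make each agent's problem convex (see Kalogiannis et al., 2025), but they depend on the opponents' policies. To our knowledge, no criterion for the existence of good coordinates was known, even for zero-sum stochastic games.

This paper gives such a criterion (Theorem 2). Some parameterization is variationally stable if and only if the only local correlated equilibrium is a strict Nash equilibrium. The same criterion characterizes the games in which the ordinary Minty condition can be achieved robustly. For normal-form games it can be checked by linear programming, and it holds in every game solvable by iterated dominance. It fails on an open set of zero-sum games, where neither softmax nor any other sufficiently expressive differentiable parameterization satisfies the Minty condition (Theorem 4).

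Several ingredients come from earlier work. Local correlated equilibria are first-order equilibria of the kind studied by Ahunbay (2024), Cai et al. (2024) and Zhang et al. (2025). Our separation argument is a nonlinear version of the duality of Hart and Schmeidler (1989) and Myerson (1997), which Viossat (2008) applied to games with a unique correlated equilibrium. Straightening a stable flow is a familiar device in dynamical systems (Grüne, Sontag and Wirth, 1999; Lan and Mezić, 2013). The new steps are to make the dual certificate exact near the equilibrium, to turn it into coordinates with a convex domain, and to find an obstruction that no parameterization avoids.

Section 2 sets up the problem. Section 3 constructs the coordinates, and Section 4 proves the converse. Section 5 treats verifiable cases and generic rewards, Section 6 gives the zero-sum example, and Section 7 concludes.

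Throughout, $\|\cdot\|$ is the Euclidean norm, $\Delta(A)$ is the simplex over $A$, $\delta_z$ is the point mass at $z$, and smooth means $C^\infty$.

## 2 Problem Formulation

A stochastic game $\Gamma$ consists of

1. agents $i=1,\dots,N$ and a finite state set $\mathcal S$;
2. finite nonempty action sets $\mathcal A_i(s)$;
3. transition probabilities $P(s'\mid s,a)$ and rewards $r_i(s,a)$;
4. a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support.

The stationary policies of agent $i$ form the polytope $\Pi_i=\prod_s\Delta(\mathcal A_i(s))$, and $\Pi=\prod_i\Pi_i$. Let $E_i$ be the linear space parallel to $\Pi_i$. Agents with only one policy are omitted.

The expected discounted reward $J_i(x)$ of a profile $x$ is a rational function, smooth near $\Pi$ in its affine hull. Let $g_i(x)\in E_i$ be its gradient in $x_i$. The policy gradient theorem (see Agarwal et al., 2021) gives

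$$
\langle g_i(x),h\rangle=\sum_s d^x(s)\sum_a h(a\mid s)\,Q_i^x(s,a),\qquad h\in E_i. \tag{1}
$$

Here $d^x(s)=\sum_t\gamma^t\Pr(s_t=s)>0$, and $Q_i^x(s,a)$ is the value to agent $i$ of playing $a$ once at $s$ while play otherwise follows $x$.

A profile $z$ is a *Nash equilibrium* if each $z_i$ maximizes $J_i(\cdot,z_{-i})$. One always exists (Fink, 1964). It is *strict* if each $z_i$ is the only maximizer. We use three elementary facts.

**(F1)** The best responses to $x_{-i}$ are the policies that use only optimal actions. They form a face of $\Pi_i$.

**(F2)** By (F1) and (1), $z$ is a strict Nash equilibrium if and only if it is deterministic and, for some $c>0$, we have $\langle g_i(z),y-z_i\rangle\le-c\|y-z_i\|$ for all $i$ and $y\in\Pi_i$.

**(F3)** For $0\ne h\in E_i$, the linear functional $r_i\mapsto\langle g_i(x),h\rangle$ is nonzero. Indeed, $J_i$ is the inner product of $r_i$ with the state–action occupancy measure, and $x$ is a smooth function of that measure.

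**Definition 1.** A *parameterization* consists of convex sets $\Theta_i\subseteq\mathbb R^{d_i}$ and $C^1$ maps $\varphi_i:\Theta_i\to\Pi_i$ with dense images. It is a *change of coordinates* if each $\Theta_i$ is compact and $\varphi_i$ extends to a smooth diffeomorphism between neighborhoods of $\Theta_i$ and $\Pi_i$. The pseudo gradient on $\Theta=\prod_i\Theta_i$ is $F(\theta)=\big(-\nabla_{\theta_i}J_i(\varphi(\theta))\big)_{i=1}^N$.

**Definition 2.** A point $\theta^*\in\Theta$ is a *Minty solution* if

$$
\langle F(\theta),\theta-\theta^*\rangle\ge0\qquad\text{for all }\theta\in\Theta. \tag{2}
$$

It is *strict* if the inequality is strict whenever $\varphi(\theta)\ne\varphi(\theta^*)$. It is *sharp* if the left side is at least $c\|\theta-\theta^*\|$ for some $c>0$.

**Definition 3.** A Borel probability measure $\mu$ on $\Pi$ is a *local correlated equilibrium* if

$$
\int\langle g_i(x),T(x_i)-x_i\rangle\,d\mu(x)\le0
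$$

for every $i$ and every Borel map $T:\Pi_i\to\Pi_i$.

**Remark 1.** Equivalently, $\mathbb E_\mu[g_i(x)\mid x_i]$ lies almost surely in the normal cone of $\Pi_i$ at $x_i$. Thus an agent who is told only its own policy sees no first-order improvement. Every Nash equilibrium $z$ gives a local correlated equilibrium $\delta_z$.

It suffices to test smooth maps $T$. To see this, approximate a Borel map in $L^1$ by a continuous one, project onto $\Pi_i$, and smooth with a partition of unity.

For vector fields $v_i:\Pi_i\to E_i$, write

$$
\Psi_v(x)=\sum_i\langle g_i(x),v_i(x_i)\rangle .
$$

Under a change of coordinates, the left side of (2) equals $\Psi_v(\varphi(\theta))$, where

$$
v_i(\varphi_i(\theta_i))=D\varphi_i(\theta_i)(\theta_i^*-\theta_i). \tag{3}
$$

## 3 Existence of Minty Parameterizations

In this section we build coordinates from the following condition, which mentions no parameterization.

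**Assumption 1.** The game has exactly one local correlated equilibrium, and it is $\delta_z$ for a strict Nash equilibrium $z$.

We first fix a model field near $z$. Let $n_i$ be the uniformly random policy minus $z_i$, and put

$$
\chi_i(\theta)=z_i+\theta-\beta\|\theta\|^2n_i,\qquad\theta\in E_i .
$$

For small $\beta>0$, this is a diffeomorphism from the open ball of radius $2\operatorname{diam}\Pi_i$ onto a neighborhood of $\Pi_i$. At $y=\chi_i(\theta)$, define

$$
w_i(y)=-D\chi_i(\theta)\theta=z_i-y+\beta\|\theta\|^2n_i .
$$

For small $\beta$ we have $\|w_i(y)\|\le2\|y-z_i\|$ on $\Pi_i$. Moreover, $w_i$ points strictly inward:

$$
y\in\Pi_i\setminus\{z_i\},\quad y(a\mid s)=0\quad\Longrightarrow\quad w_i(y)(a\mid s)>0. \tag{4}
$$

Indeed, this entry is $\beta\|\theta\|^2/|\mathcal A_i(s)|$ if $z_i$ does not play $a$ at $s$, and at least $1-\beta\|\theta\|^2$ if it does.

By (F2) and continuity, there are $c>0$ and a relatively open neighborhood $U$ of $z$ in $\Pi$ such that

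$$
\langle g_i(z),y-z_i\rangle\le-c\|y-z_i\|\quad(y\in\Pi_i),\qquad
\langle g_i(x),w_i(x_i)\rangle\ge c\|x_i-z_i\|\quad(x\in U). \tag{5}
$$

**Lemma 1.** *Under Assumption 1, there are $\eta,\delta>0$ and smooth fields $v_i$ with the following properties.*

*(i) The vector $v_i(y)$ lies in the tangent cone of $\Pi_i$ at $y$, and vanishes if $\|y-z_i\|\le\delta$.*

*(ii) Let $\lambda_i:\Pi_i\to\mathbb R$ be any functions that are bounded below by a positive constant and satisfy*

$$
\lambda_i(y)\|y-z_i\|\le\eta,\quad\text{with equality if }\|y-z_i\|\ge\delta. \tag{6}
$$

*Then the fields $u_i=v_i+\lambda_iw_i$ satisfy $\Psi_u(x)\ge c'\|x-z\|$ on $\Pi$, for some $c'>0$.*

**Proof.** Let $L\ge1$ bound every $\|g_i\|$ on $\Pi$. Put $\eta=1/(8NL)$, and choose $\epsilon>0$ with

$$
\epsilon(1+NL/c)\le\min\{1/4,\;c\eta/2\}.
$$

Let $\psi:\Pi\to[0,1]$ be continuous, with $\psi(z)=0$ and $\psi=1$ outside $U$.

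Consider the fields $\bar v_i(y)=t\,(T_i(y)-y)$, where $t\ge0$ and each $T_i:\Pi_i\to\Pi_i$ is smooth. They form a convex cone. We claim that one of them satisfies

$$
\Psi_{\bar v}>\psi-\epsilon\quad\text{on }\Pi. \tag{7}
$$

Otherwise the cone of functions $\Psi_{\bar v}$ misses the open convex set $\{f\in C(\Pi):f>\psi-\epsilon\}$. By the Hahn–Banach and Riesz theorems, a nonzero measure $\mu$ separates them. The open set is closed under adding nonnegative functions, so we may take $\mu$ to be a probability measure with

$$
\int\Psi_{\bar v}\,d\mu\le0\le\int(\psi-\epsilon)\,d\mu\qquad\text{for all }\bar v .
$$

The first inequality and Remark 1 make $\mu$ a local correlated equilibrium, so $\mu=\delta_z$. This contradicts the second inequality and proves (7).

At $x=z$, (5) and (7) give $\sum_i\|\bar v_i(z_i)\|<\epsilon/c$. Choose $\delta$ so small that $\|\bar v_i(y)\|\le\epsilon/c$ whenever $\|y-z_i\|\le2\delta$, and that $U$ contains every $x$ with $\max_i\|x_i-z_i\|\le\delta$.

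Put $v_i=\zeta_i\bar v_i$, where $\zeta_i$ is a smooth cutoff with values in $[0,1]$, equal to $0$ within distance $\delta$ of $z_i$ and to $1$ beyond distance $2\delta$. Then (i) holds, and

$$
\Psi_v\ge\psi-\epsilon(1+NL/c).
$$

For (ii), there are three cases.

- If $x\notin U$, then $\Psi_u(x)\ge3/4-2NL\eta=1/2$.
- If $x\in U$ and some $\|x_j-z_j\|\ge\delta$, then (5) and (6) give $\Psi_u(x)\ge-c\eta/2+c\eta=c\eta/2$.
- Otherwise every $v_i(x_i)$ vanishes, and $\Psi_u(x)\ge c\sum_i\lambda_i(x_i)\|x_i-z_i\|$.

Since $\Pi$ is bounded, (ii) follows. ∎

Straightening the flow of $u_i$ will give a parameter set that need not be convex. The next lemma makes it convex. Away from the origin, it changes the speed of the radial flow only by a constant factor.

**Lemma 2.** *Let $W$ be an open subset of a Euclidean space $E$ containing the ball $\{\|\theta\|<R\}$. Let $q_1,\dots,q_l$ be smooth on $W$, and suppose that $\Omega=\{\theta\in W:q_k(\theta)\ge0\text{ for all }k\}$ is compact and connected. Assume that*

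*(i) $\langle\nabla q_k(\theta),\theta\rangle<0$ whenever $\theta\in\Omega\setminus\{0\}$ and $q_k(\theta)=0$;*

*(ii) on $\{\|\theta\|<R\}$, each $q_k$ is either positive or equal to $\ell_k(\theta)-b_k\|\theta\|^2$, with $\ell_k$ linear and $b_k>0$.*

*Then for every sufficiently large $K$ there is a smooth diffeomorphism $C_K(\theta)=f(\|\theta\|)\,\theta/\|\theta\|$ of $E$, equal to the identity near $0$, such that $C_K(\Omega)$ is convex. The function $m(t)=tf'(t)/f(t)$ takes values in $[1/K,1]$ and equals $1/K$ for $t\ge R$.*

**Proof.** The proof is given in Appendix B. ∎

**Theorem 1.** *Under Assumption 1, some change of coordinates has a sharp Minty solution $\theta^*$, with $\varphi(\theta^*)=z$. In the same coordinates, $\theta^*$ is a sharp Minty solution for all payoffs whose gradients are sufficiently close to $(g_i)$ in the uniform norm. In particular, this holds for all nearby rewards and transitions.*

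**Proof.** Put $\Lambda=\eta/\delta$. In Lemma 1, choose smooth functions $\lambda_i$ equal to $\Lambda$ within distance $\delta/2$ of $z_i$. Interpolating between $\Lambda$ and $\eta/\|y-z_i\|$ does this while respecting (6).

Fix $i$, and let $\Phi_t$ be the flow of $u_i/\Lambda$. By Lemma 1(i), the field $u_i$ satisfies (4), and it vanishes at $z_i$. Hence $\Pi_i$ is forward invariant (Lemma A.1).

Choose $R$ so small that $V=\chi_i(\{\|\theta\|<R\})$ lies within distance $\delta/2$ of $z_i$, and the actions played by $z_i$ have positive probability on $V$. On $V$ we have $u_i/\Lambda=w_i$, so

$$
\Phi_t(\chi_i(\theta))=\chi_i(e^{-t}\theta),\qquad t\ge0. \tag{8}
$$

Lemma 1 at the profile $(y,z_{-i})$ gives

$$
\langle g_i(y,z_{-i}),u_i(y)\rangle\ge c'\|y-z_i\| .
$$

So $J_i(\cdot,z_{-i})$ increases along the flow, at a rate bounded away from zero outside $V$. There is therefore a time $\tau$ with $\Phi_\tau(\Pi_i)\subset V$.

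Define $\kappa_i=e^{\tau}\chi_i^{-1}\circ\Phi_\tau$. This is a smooth diffeomorphism from a neighborhood of $\Pi_i\cup V$ onto an open set $W\subset E_i$. By (8),

$$
\kappa_i=\chi_i^{-1}\ \text{ on }V,\qquad D\kappa_i(y)\,u_i(y)/\Lambda=-\kappa_i(y). \tag{9}
$$

The set $\Omega_i=\kappa_i(\Pi_i)$ is cut out in $W$ by the functions $q_{s,a}(\theta)=\kappa_i^{-1}(\theta)(a\mid s)$. Hypothesis (i) of Lemma 2 follows from (4) for $u_i$ and from (9). Hypothesis (ii) follows from the formula for $\chi_i$.

Apply Lemma 2 to each agent, using the same large $K$ for all of them. Put

$$
\Theta_i=C_K(\Omega_i),\qquad\varphi_i=\kappa_i^{-1}\circ C_K^{-1},\qquad\theta_i^*=0 .
$$

This is a change of coordinates. Since $DC_K(\theta)\theta=m(\|\theta\|)\,C_K(\theta)$, the field (3) is

$$
\frac K\Lambda\,\alpha_i(y)\,u_i(y),\qquad\text{where }\alpha_i(y)=\frac1{K\,m(\|\kappa_i(y)\|)}\in[1/K,1].
$$

Outside $V$ we have $\alpha_i=1$, and inside $V$ we have $v_i=0$. Hence $\alpha_iu_i=v_i+\alpha_i\lambda_iw_i$, and the functions $\alpha_i\lambda_i$ again meet the requirements of Lemma 1(ii). As $\varphi^{-1}$ is Lipschitz on $\Pi$, we obtain

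$$
\langle F(\theta),\theta\rangle=\frac K\Lambda\,\Psi_{\alpha u}(\varphi(\theta))\ge c_0\|\theta\|
$$

for some $c_0>0$.

Finally, changing $F$ by at most $c_0/2$ in the uniform norm preserves this inequality with constant $c_0/2$. ∎

In these coordinates a single loop of policy gradient suffices, even with a small persistent bias.

**Corollary 1.** *In the coordinates of Theorem 1, let each agent update*

$$
\theta_{i,k+1}=\operatorname{Proj}_{\Theta_i}(\theta_{i,k}-\eta_k\hat F_{i,k}),
$$

*where $\eta_k>0$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Suppose that, given the past, $\hat F_k$ has mean within $c_0/2$ of $F(\theta_k)$ and second moment at most $\sigma^2$. Then $\varphi(\theta_k)\to z$ with probability 1. In particular, the policies form a weighted asymptotic Nash equilibrium with probability 1 in the sense of Chen and Li (2022).*

**Proof.** Projection is nonexpansive, so

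$$
\mathbb E\big[\|\theta_{k+1}\|^2\mid\text{past}\big]\le\|\theta_k\|^2-c_0\eta_k\|\theta_k\|+\sigma^2\eta_k^2 .
$$

By Lemma A.3, almost surely $\|\theta_k\|$ converges and $\sum_k\eta_k\|\theta_k\|<\infty$. The limit is therefore $0$. Each agent's gain from a best response then tends to zero, and so do its averages under any weights with infinite sum. ∎

## 4 Nonexistence of Minty Parameterizations

We now give an obstruction that applies to all parameterizations at once. Here the payoffs $J_i$ may be any smooth functions on $\Pi$, so that regularizers can be included.

Let $\mu$ be a finitely supported probability measure on $\Pi$, with marginals $\mu_i$. Call the policies $p$ in the support of $\mu_i$ the *types* of agent $i$. Write $G_{i,p}=\mathbb E_\mu[g_i(x)\mid x_i=p]$.

For $\epsilon>0$, let $B_{i,p}$ be the closed $\epsilon$-ball around $p$ in $\Pi_i$. Given points $y_{j,p'}\in B_{j,p'}$ for all types of the other agents, put

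$$
W_{i,p}(y)=\sum_{x:\,x_i=p}\mu(x)\,J_i\big(y,(y_{j,x_j})_{j\ne i}\big).
$$

**Definition 4.** The pair $(\mu,\epsilon)$ is a *trap* if

1. $\mu$ is not a point mass;
2. the balls of each agent are pairwise disjoint;
3. $W_{i,p}(y)<W_{i,p}(p)$ for every type $(i,p)$, every $y\in\Pi_i$ with $\|y-p\|=\epsilon$, and every choice of the points $y_{j,p'}$.

**Lemma 3.** *Given a trap, there is $\delta>0$ with the following property. If $\varphi_i:\Theta_i\to\Pi_i$ are $C^1$ maps on convex sets, and their images come within $\delta$ of every type, then (2) has no solution. The same $\delta$ works for all payoffs sufficiently close to $(J_i)$ in the uniform norm.*

**Proof.** By compactness, there is $\delta\in(0,\epsilon)$ such that

$$
W_{i,p}(y)<W_{i,p}(y')\qquad\text{whenever }\|y-p\|=\epsilon\text{ and }\|y'-p\|\le\delta, \tag{10}
$$

with a uniform margin. Hence (10) persists for nearby payoffs.

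Suppose $\theta^*$ solves (2). To each type $(i,p)$ we attach a random parameter $\vartheta_{i,p}$, independently across types.

- If $\varphi_i(\theta_i^*)\in B_{i,p}$, put $\vartheta_{i,p}=\theta_i^*$.
- Otherwise, call the type *moving*. Choose $\theta(0)\in\Theta_i$ with $\|\varphi_i(\theta(0))-p\|\le\delta$, and put $\theta(t)=\theta_i^*+e^{-t}(\theta(0)-\theta_i^*)$. Let $\tau\in(0,\infty)$ be the first time at which $\|\varphi_i(\theta(t))-p\|=\epsilon$. Put $\vartheta_{i,p}=\theta(t)$, with $t$ uniform on $[0,\tau]$.

In both cases $\varphi_i(\vartheta_{i,p})\in B_{i,p}$. Some agent has two types, and their balls are disjoint, so at least one type is moving.

Draw $x$ from $\mu$ independently, evaluate the left side of (2) at $(\vartheta_{i,x_i})_{i=1}^N$, and take expectations. A type that is not moving contributes zero.

For a moving type, $\theta_i^*-\theta(t)=\theta'(t)$, and $t$ is independent of the other agents' parameters. Integrating over $t$ first, we find that its contribution is

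$$
\frac1\tau\,\mathbb E\big[W_{i,p}(\varphi_i(\theta(\tau)))-W_{i,p}(\varphi_i(\theta(0)))\big],
$$

where $y_{j,p'}=\varphi_j(\vartheta_{j,p'})$. This is negative by (10), which contradicts (2). ∎

To find traps we use Taylor's formula. For $\|y-p\|\le\epsilon$ it gives

$$
W_{i,p}(y)-W_{i,p}(p)\le\mu_i(p)\big(\langle G_{i,p},y-p\rangle+C\epsilon^2\big), \tag{11}
$$

where $C$ depends only on $N$ and the second derivatives of the payoffs.

**Lemma 4.** *Suppose $\Gamma$ violates Assumption 1. For every $\omega>0$ there are smooth functions $h_i:\Pi_i\to\mathbb R$ with $\|\nabla h_i\|\le4\omega$ such that the payoffs $J_i(x)+h_i(x_i)$ have a trap.*

**Proof.** We first find a finitely supported $\mu$, not a point mass, such that

$$
\langle G_{i,p},y-p\rangle\le\omega\|y-p\|\qquad\text{for all types }(i,p)\text{ and }y\in\Pi_i. \tag{12}
$$

Let $z$ be a Nash equilibrium.

Suppose $z$ is not strict. By (F1), some agent $i$ has another best response $z_i'$ arbitrarily close to $z_i$. Let $\mu$ be uniform on $z$ and $(z_i',z_{-i})$. Both types of agent $i$ satisfy the first-order condition exactly. For $j\ne i$, the vector $G_{j,z_j}$ is arbitrarily close to $g_j(z)$. Thus (12) holds.

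Suppose instead that $z$ is strict. Then there is a local correlated equilibrium other than $\delta_z$. Averaging it with $\delta_z$ gives a local correlated equilibrium $\nu$ that is not a point mass.

Partition each $\Pi_i$ into finitely many small Borel cells, each contained in the relative interior of a face. The normal cone is constant on a cell, and it is closed and convex. By Remark 1, it contains $\mathbb E_\nu[g_i(x)\mid x_i\in\text{cell}]$ for each cell of positive mass. Let $\mu$ be the image of $\nu$ when each cell is collapsed to one of its points. For small enough cells, $\mu$ is not a point mass and each conditional mean changes by at most $\omega$. Again (12) holds.

Now let $b:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|b'|\le2$. Take $\epsilon$ so small that the balls are disjoint and $C\epsilon<\omega$. Put

$$
h_i(y)=2\omega\epsilon\sum_p b(\|y-p\|/\epsilon).
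$$

Then $\|\nabla h_i\|\le4\omega$, and $h_i(y)-h_i(p)=-2\omega\epsilon$ when $\|y-p\|=\epsilon$. By (11) and (12), the regularized difference $W_{i,p}(y)-W_{i,p}(p)$ is at most $\mu_i(p)(C\epsilon^2-\omega\epsilon)<0$. ∎

We can now state the main result.

**Theorem 2.** *For every finite discounted stochastic game, the following are equivalent.*

*(a) The only local correlated equilibrium is a strict Nash equilibrium.*

*(b) Some change of coordinates has a sharp Minty solution.*

*(c) Some parameterization with compact $\Theta$, of any dimension, has a strict Minty solution.*

*(d) There is $\omega>0$ such that, for all smooth $h_i$ with $\|\nabla h_i\|\le\omega$, the payoffs $J_i(x)+h_i(x_i)$ have a Minty solution in some parameterization, which may depend on $h$.*

**Proof.** Theorem 1 gives (a)⇒(b). A sharp solution is strict and survives small uniform changes of $F$, so (b) implies (c) and (d). Lemmas 3 and 4 give (d)⇒(a).

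It remains to prove (c)⇒(a). Put $z=\varphi(\theta^*)$. Each $\varphi_i$ is onto, since its image is compact and dense.

Let $y\ne z_i$ and choose $\theta_i$ with $\varphi_i(\theta_i)=y$. Keep the other parameters at $\theta_{-i}^*$, and move $\theta_i$ along the segment to $\theta_i^*$. By (2), $J_i$ is nondecreasing along this segment, and by strictness it increases initially. Hence $J_i(y,z_{-i})<J_i(z)$, so $z$ is a strict Nash equilibrium.

Choose a Borel right inverse of each $\varphi_i$, and use it in (3) to define a bounded Borel field $v_i$. This field takes values in the tangent cones of $\Pi_i$. By Remark 1, every local correlated equilibrium $\mu$ satisfies $\int\Psi_v\,d\mu\le0$. But $\Psi_v\ge0$, and $\Psi_v>0$ away from $z$. Thus $\mu=\delta_z$. ∎

**Remark 2.** Theorem 2 has a reading in terms of learning. Say that a sequence of profiles $x_k$ has *no local swap regret* if

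$$
\limsup_{K\to\infty}\frac1K\sum_{k\le K}\langle g_i(x_k),T(x_{i,k})-x_{i,k}\rangle\le0
$$

for every $i$ and every continuous $T:\Pi_i\to\Pi_i$. Every weak limit point of the empirical distributions of such a sequence is a local correlated equilibrium. Conversely, independent draws from a local correlated equilibrium almost surely form such a sequence.

Consequently, all these sequences converge in time average to a strict equilibrium $z$ exactly when $z$ is a strict Minty solution in some coordinates. Up to coordinates, variational stability is necessary for this guarantee as well as sufficient.

## 5 Verifiable Conditions and Generic Rewards

We first give two ways to check Assumption 1.

Suppose each agent has a set of remaining actions at each state. Call a remaining action $a$ of agent $i$ at $s$ *dominated* if some $\sigma\in\Delta(\mathcal A_i(s))$ satisfies

$$
\sum_b\sigma(b)\,Q_i^x(s,b)>Q_i^x(s,a)
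$$

for every profile $x$ that uses only remaining actions.

**Proposition 1.** *(i) In a game with one state, Assumption 1 holds if and only if the only correlated equilibrium of the stage game is a strict Nash equilibrium. This can be decided by linear programming.*

*(ii) Assumption 1 holds whenever successive deletion of dominated actions leaves a single profile.*

**Proof.** (i) The payoffs are multilinear, so a correlated equilibrium is a local correlated equilibrium supported on vertices. Conversely, draw $x$ from a local correlated equilibrium and then draw actions from $x$. Testing the maps $T$ that move the mass of one action to another shows that the resulting distribution is a correlated equilibrium. If it is concentrated on one pure profile $z$, then $x=z$ almost surely. The correlated equilibria form an explicitly given polytope, which gives the last claim.

(ii) Suppose a local correlated equilibrium uses only remaining actions, and $a$ is dominated by $\sigma$ at $s$. Let $T$ redistribute the mass of $a$ at $s$ according to $\sigma$. By (1), the integrand in Definition 3 is nonnegative, and it is positive when $x_i(a\mid s)>0$. So $a$ is almost surely unused.

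By induction, the only local correlated equilibrium is the surviving profile $z$. No deleted action maximizes $Q_i^z(s,\cdot)$, so $z$ is strict by (1) and (F2). ∎

Part (ii) covers every finite-horizon general-sum game of perfect information in which backward induction meets no ties.

New coordinates are needed even in very small games. Let both agents choose from $\{0,1\}$, with $r_1=a_1$ and $r_2=2\cdot\mathbf 1\{a_1=a_2\}$. Deletion leaves $(1,1)$. Under direct parameterization, (2) fails at $(0,0)$, where its left side is $(1-2)/(1-\gamma)$.

Next we show that, for almost all rewards, the converse needs neither strictness nor regularizers.

**Theorem 3.** *Fix all data of the game except the rewards $r$.*

*(i) For Lebesgue-almost every $r$, in every change of coordinates, every Minty solution represents a strict Nash equilibrium.*

*(ii) Fix a change of coordinates. For almost every $r$, the existence of a Minty solution implies Assumption 1.*

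*(iii) If there is one state, then for almost every $r$, some change of coordinates has a Minty solution if and only if Assumption 1 holds.*

**Proof.** The proof is given in Appendix B. ∎

By Theorem 1, the rewards satisfying Assumption 1 form an open set that is covered by countably many changes of coordinates. By Theorem 3(ii), no countable family of changes of coordinates covers more, apart from a null set.

## 6 A Zero-sum Example

The known failure of the Minty condition in ratio games is removed by a change of coordinates. Let

$$
J_1=-J_2=\frac{x^\top Ay}{x^\top By},
$$

where $B$ has positive entries. Subtract a multiple of $B$ from $A$ so that the value is zero. A saddle point then satisfies $x^{*\top}Ay\ge0\ge x^\top Ay^*$ for all $x,y$.

Take $\theta_1=x/(x^\top By^*)$ and $\theta_2=y/(x^{*\top}By)$, which range over simplices. These coordinates are a two-sided version of the weights of Anagnostides et al. (2024). Differentiation gives

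$$
\langle F(\theta),\theta-\theta^*\rangle=
\frac{(x^\top By^*)(x^{*\top}Ay)-(x^{*\top}By)(x^\top Ay^*)}{(x^\top By)(x^{*\top}By^*)}\ge0 .
$$

No such repair exists for zero-sum games in general. Define a two-agent zero-sum game $\Gamma_0$ with actions $\pm1$ and eight states

$$
(i,k,m)\in\{1,2\}\times\{\pm1\}\times\{\pm1\}.
$$

Let $\rho$ be uniform and $\gamma=9/10$. At state $(i,k,m)$, call agent $i$ the *owner*. Let $j$ be the other agent, and let $b$ be the action of $j$.

| Owner's action | Owner pays the other agent | Next state |
|---|---|---|
| $-k$ (stay) | $0$ | $(i,k,b)$ |
| $k$ (leave) | $1$ if $b=m$, and $3/4$ if $b\ne m$ | $(j,-b,+1)$ |

Each agent has two *constant* policies, which play the same action at every state.

**Theorem 4.** *There are $\delta>0$ and a neighborhood of $\Gamma_0$, in the space of rewards and transitions, with the following property. Let $\varphi_i:\Theta_i\to\Pi_i$ be $C^1$ maps on convex sets of any dimension, whose images come within $\delta$ of the constant policies. Then no game in the neighborhood has a Minty solution.*

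**Proof.** Let $\mu$ be uniform on the four profiles of constant policies. Fix one such profile, in which the owner $i$ always plays $a$ and the other agent always plays $b$.

At $(i,-a,m)$ the owner stays forever, so the value is zero. At $(i,a,m)$ the owner leaves for a state of value zero. Its value there is $-1$ if $b=m$ and $-3/4$ otherwise. No transition enters $(i,a,m)$ under this profile, so $d^x(i,a,m)=1/8$.

We compute the change in $Q^x$ when an agent switches its action at one state.

1. *The owner, at $(i,-a,m)$.* Leaving costs at least $3/4$ and leads to a state of value zero. The change is negative for both values of $b$.
2. *The owner, at $(i,a,m)$.* Staying leads to $(i,a,b)$, which has value $-1$. The change is $1-\gamma=1/10$ if $b=m$, and $3/4-\gamma=-3/20$ otherwise. The two cases have the same weight $\mu(x)d^x(s)$, so their weighted sum is negative.
3. *The other agent, at $(i,k,m)$.* If $a=-k$, both possible next states have value zero, and the change is zero. If $a=k$, switching raises the payment received by at most $1/4$. It also leads to $(j,b,+1)$, where this agent pays at least $3/4$. The change is then at most $1/4-3\gamma/4<0$.

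So for each type and each state, the weighted change, summed over the opponent's types, is negative. By (1), there is $c>0$ such that

$$
\langle G_{i,p},y-p\rangle\le-c\|y-p\|
$$

for all types and all $y\in\Pi_i$. By (11), $(\mu,\epsilon)$ is a trap for small $\epsilon$. Lemma 3 completes the proof. ∎

The neighborhood contains zero-sum games with a unique, strict Nash equilibrium. To obtain one, let the non-owner pay the owner a small fee for playing $-1$. The profile in which owners stay and non-owners play $+1$ is then strict. It is unique because equilibria of zero-sum games are interchangeable.

A saddle point of a smooth concave–convex function is a Minty solution. Hence no parameterization with compact $\Theta$ makes these games concave–convex. The convex reformulation of Markov decision processes by occupancy measures thus has no agent-by-agent analogue for stationary policies in zero-sum games.

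## 7 Conclusion

We have shown that a choice of parameterization can supply the Minty condition, strictly or robustly, exactly when the only local correlated equilibrium is a strict Nash equilibrium. In that case a smooth change of coordinates suffices, and extra parameters add nothing. This answers the parameterization question of Chen and Li (2022) for finite games in these two forms, and it gives conditions that can be checked.

Some questions remain. The coordinates in Theorem 1 come from a separation argument and require approximate knowledge of the game, and we give no bound on the cost of computing them. We have not decided whether Theorem 3(iii) extends to several states, where the coordinates could depend on the exact rewards. Continuous state spaces are not treated.

## Appendix A Supplementary Lemmas

**Lemma A.1** (Nagumo, 1942). *Let $X$ be compact and convex. If a smooth vector field defined near $X$ lies in the tangent cone of $X$ at every point of $X$, then $X$ is forward invariant under its flow.*

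**Lemma A.2** (Tietze and Nakajima; see Valentine, 1964). *A closed connected subset of a Euclidean space is convex if each of its points has a neighborhood that meets it in a convex set.*

**Lemma A.3** (Robbins and Siegmund, 1971). *Let $X_k,Y_k\ge0$ be adapted to $(\mathcal F_k)$, and let $a_k\ge0$ be summable constants. If $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+a_k$, then almost surely $X_k$ converges and $\sum_kY_k<\infty$.*

**Lemma A.4** (parametric Sard theorem; see Guillemin and Pollack, 1974). *If $0$ is a regular value of a smooth map $(r,x)\mapsto G(r,x)$, then for almost every $r$ it is a regular value of $G(r,\cdot)$.*

## Appendix B Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Let $Y$ be a random variable with mean $1$ and a smooth density supported in $[1/2,2]$. For $a,b>0$, put $M(a,b)=\mathbb E\max\{Ya,b\}$. This function is smooth, convex, nondecreasing in each argument and homogeneous of degree one. It equals $a$ if $a\ge2b$, and $b$ if $b\ge2a$.

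Put $t_0=R/5$. For $K\ge2$, define $f$ by

$$
\frac1{f(t)}=M\Big(\frac1t,\ \frac1{t_0}\Big(\frac{t_0}t\Big)^{1/K}\Big).
$$

Then $f(t)=t$ for $t\le t_0/4$, and $f(t)=t_0(t/t_0)^{1/K}$ for $t\ge4t_0$. By Euler's identity, $m(t)$ is a convex combination of $1$ and $1/K$. Thus $C_K$ is a diffeomorphism and $m$ has the stated properties.

By Lemma A.2, it remains to show that $C_K(\Omega)$ is convex near $C_K(\theta_0)$ for each $\theta_0\in\Omega$. If $\|\theta_0\|<t_0/4$, this follows from (ii), since $C_K$ is the identity there.

Suppose $\|\theta_0\|\ge t_0/4$, and consider any $k$ with $q_k(\theta_0)=0$. By (i) and the implicit function theorem, $\{q_k\ge0\}$ coincides near $\theta_0$ with $\{H\le1\}$. Here $H$ is smooth, positive and homogeneous of degree one on an open cone around $\theta_0$. The image of this set under $C_K$ is locally $\{H_K\le1\}$, where

$$
H_K(\theta)=\frac{\|\theta\|}{f(\|\theta\|/H(\theta))}=M\big(H(\theta),\,t_0^{1/K-1}Z_K(\theta)\big),\qquad
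Z_K(\theta)=\|\theta\|^{1-1/K}H(\theta)^{1/K}.
$$

As $K\to\infty$, the function $Z_K$ converges locally in $C^2$ to $\|\theta\|$. The Hessians of both functions annihilate $\theta$, by homogeneity. The Hessian of $\|\theta\|$ is positive definite on $\theta^\perp$. So for large $K$, the Hessian of $Z_K$ is positive semidefinite on a cone around $\theta_0$.

The sets $\{\theta\in\Omega:q_k(\theta)=0,\ \|\theta\|\ge t_0/4\}$ are compact. Finitely many such local representations therefore suffice, and one threshold for $K$ works for all of them.

If $\|\theta_0\|>4t_0$, then near $C_K(\theta_0)$ the function $H_K$ is a positive multiple of $Z_K$, hence convex. If $\|\theta_0\|<R$, then $H(\theta)=b_k\|\theta\|^2/\ell_k(\theta)$ with $\ell_k>0$, which is convex. In that case $H_K$ is convex because $M$ is convex and nondecreasing.

These two cases cover every $\theta_0$. Thus $C_K(\Omega)$ is locally an intersection of convex sets. ∎

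**Proof of Theorem 3.** Let $\theta^*$ be a Minty solution in a change of coordinates. Put $z=\varphi(\theta^*)$ and define $v_i$ by (3). Then $\Psi_v\ge0$, the field $v_i$ vanishes only at $z_i$, and

$$
v_i(y)=z_i-y+o(\|y-z_i\|). \tag{13}
$$

(i) The function $J_i(\varphi_i(\cdot),z_{-i})$ is nondecreasing along segments directed to $\theta_i^*$. Hence $z$ is a Nash equilibrium.

Let $B_i$ be the face of best responses to $z_{-i}$. The image of a segment that starts in $\varphi_i^{-1}(B_i)$ stays in $B_i$, so $v_i(y)$ is parallel to $B_i$ for $y\in B_i$. Since $J_i(\cdot,z_{-i})$ is constant on $B_i$, we get

$$
\langle g_i(y,z_{-i}),v_i(y)\rangle=0,\qquad y\in B_i .
$$

Let $E_i^z$ be the direction space of the smallest face containing $z_i$. That face lies in $B_i$. For $h_i\in E_i^z$, the last identity and (13) give

$$
0\le\Psi_v(z+th)=-t^2\sum_{i\ne j}\partial_i\partial_jJ_i(z)[h_i,h_j]+o(t^2).
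$$

Take only $h_i$ and $h_j$ nonzero, and then reverse the sign of $h_i$. This yields

$$
\partial_i\partial_j(J_i+J_j)(z)=0\quad\text{on }E_i^z\times E_j^z,\qquad i\ne j. \tag{14}
$$

Let $\mathcal B$ be the set of rewards that admit a nondeterministic Nash equilibrium satisfying (14). It is semialgebraic and does not depend on the coordinates. We show that it is null.

On the relative interior of each positive-dimensional face of $\Pi$, project $(g_i(x))_i$ onto the direction space of the face. By (F3), this projection is a surjective linear function of $r$. By Lemma A.4, for almost every $r$ all its zeros in $x$ have nonsingular Jacobian, so there are at most countably many.

Fix such an $r$. Each nondeterministic Nash equilibrium $z$ is one of these zeros. The diagonal blocks of its Jacobian vanish by (F1). So some block $\partial_i\partial_jJ_i(z)$ with $i\ne j$ is nonzero on $E_i^z\times E_j^z$.

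Now replace $r$ by $(t_ir_i)_i$, with $t\in(0,\infty)^N$. The Nash equilibria do not change. For each nondeterministic one, (14) confines $t$ to a hyperplane. Hence $(t_ir_i)_i\notin\mathcal B$ for almost every $t$, and Fubini's theorem shows that $\mathcal B$ is null.

Finally, by (F3), the rewards with a deterministic equilibrium that is not strict lie in finitely many hyperplanes. This proves (i).

(ii) For each of the finitely many deterministic profiles $z$, let $\mathcal C_z$ be the set of rewards for which $\varphi^{-1}(z)$ is a Minty solution. It is a convex cone, so its boundary is null. By (i), almost every $r$ that has a Minty solution lies in the interior of some $\mathcal C_z$.

Fix such an $r$ and any $x\ne z$. By (F3), $\Psi_v(x)$ is a nonz'ero linear functional of the rewards. It is nonnegative near $r$, so it is positive at $r$. The Minty solution is therefore strict, and Theorem 2 applies.

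(iii) One direction is Theorem 1. For the other, discard a null set so that $z$ is strict and, for each $i$, the numbers $\bar r_i(a)=r_i(a,z_{-i})$ are distinct. Identify actions with vertices of the simplex.

For $a\ne z_i$, write $v_i(a)=\sum_{b\ne a}q_b(b-a)$, where the $q_b$ are nonnegative and not all zero. The inequality $\Psi_v(a,z_{-i})\ge0$ says that

$$
\sum_bq_b\big(\bar r_i(b)-\bar r_i(a)\big)\ge0 .
$$

By strict convexity of the exponential,

$$
\sum_bq_b\big(e^{\bar r_i(b)}-e^{\bar r_i(a)}\big)>0 .
$$

Add $\epsilon e^{\bar r_i(a_i)}$ to each $r_i$, with $\epsilon>0$. In the new game, $z$ is still strict and $\Psi_v>0$ at every pure profile other than $z$. Every correlated equilibrium satisfies $\mathbb E\Psi_v\le0$, so $\delta_z$ is the only one.

Thus $r$ lies in the closure of the set of rewards satisfying Assumption 1. That set is semialgebraic by Proposition 1(i), so its boundary is null. ∎
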